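\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{A}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\AAA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\tG}{\widetilde{\mathbb{G}}}
\newcommand{\tM}{\widetilde{\mathbb{M}}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mz}{\mathbf{z}}
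\newcommand{\mb}{\mathbf{b}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_*}

\begin{document}

\title{CFIX: A Quadratic Penalty Method with Linear Rate and No Multipliers for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear convergence to the exact solution of a distributed optimization problem is usually obtained with multipliers or gradient tracking. The best complexity known for quadratic penalty methods, which use neither, is of order $\log^2(1/\epsilon)$. We show that order $\log(1/\epsilon)$ is attainable. The proposed method, CFIX, consists only of gradient steps on the penalty function, with predetermined complex step sizes and penalty parameters. For quadratic costs with condition number $\kappa$, on any network with spectral gap at least $1/\chi$, it needs $\OO(\sqrt{\kappa\chi}\,\log^2\kappa\,\log(1/\epsilon))$ iterations for small $\epsilon$. Up to the factor $\log^2\kappa$, this is the lower bound for first order methods with unlimited memory. The proof rests on an approximate Cayley--Hamilton identity for a product of noncommuting iteration matrices taken along the roots of unity. The bound extends, through quadratic models, to strongly convex costs with Lipschitz Hessians. In real arithmetic we obtain $\OO(\sqrt{\kappa\chi}\,\log^{3/2}(1/\epsilon))$ for quadratic costs.
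\end{abstract}

\section{Introduction}

The $N$ nodes of a connected network are to solve
\be \label{prob} \min_{y\in\RR^n} f(y)=\sum_{i=1}^N f_i(y), \ee
where the cost $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient and is known to node $i$ only. Let $\kappa=L/\mu$, and let $1/\chi$ be the spectral gap of the communication matrix $W=[w_{ij}]$. The simplest distributed iteration for \eqref{prob} is
\be \label{iter} x_i^{k+1}=x_i^k-\alpha_k\nabla f_i(x_i^k)-\beta_k\sum_{j} w_{ij}(x_i^k-x_j^k). \ee
It is a gradient step on the quadratic penalty function with penalty parameter $\theta_k=\beta_k/\alpha_k$. Each node keeps one vector and transmits one vector. The choice $\beta_k=1$ gives the distributed gradient method \cite{NO}.

With constant parameters, \eqref{iter} reaches only a neighbourhood of the solution \cite{YLY}. The established remedy is an additional variable, either a multiplier or an estimate of the average gradient \cite{extra,diging,QuLi}. Accelerated methods of this kind need $\OO(\sqrt{\kappa\chi}\log(1/\epsilon))$ communication rounds \cite{KSR}. No first order method that works in the span of its past information does better, even on quadratic costs \cite{scaman}.

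Another remedy is to vary the penalty parameter. Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{efix} proposed EFIX, which runs a fixed point linear solver on a sequence of penalty subproblems and passes only the primal iterate from one subproblem to the next. They prove a bound of $\OO(\epsilon^{-1})$ outer iterations for quadratic costs and conditional convergence for generic costs, while their experiments show performance comparable with gradient tracking. This raises the question of whether the penalty approach can attain a linear rate.

The available results suggest that it cannot. With many consensus steps per gradient step one obtains $\OO(\log^2(1/\epsilon))$ rounds \cite{berahas}. The best bound we know is $\OO(\sqrt{\kappa\chi}\log^2(1/\epsilon))$, proved by Li, Fang, Yin and Lin \cite{LFYL} for a penalty method with momentum. Qu and Li \cite{QuLi} exclude linear convergence for a class of methods with one state vector whose step sizes have a limit. Sundararajan, Van Scoy and Lessard \cite[Corollary 6]{SVL} show that no linear time-invariant method with one state vector is exact.

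We answer the question affirmatively, with parameters that keep varying. The results, for small $\epsilon$, are the following.
\begin{itemize}
\item For quadratic costs there are explicit complex numbers $\alpha_k,\beta_k$, depending only on $\mu,L,\chi$ and $\epsilon$, with which \eqref{iter} reaches accuracy $\epsilon$ in
$$\OO\big(\sqrt{\kappa\chi}\,\log^2\kappa\,\log(1/\epsilon)\big)$$
iterations (Theorem \ref{main}). All inner iterations are counted. We call the method CFIX, for Cyclic Fixed Point.
\item If \eqref{iter} is applied to quadratic models, as in EFIX, the same bound holds for strongly convex costs with Lipschitz Hessians, from any starting point (Theorem \ref{generic}).
\item With nonnegative penalty parameters and inner solvers in real arithmetic, $\OO(\sqrt{\kappa\chi}\log^{3/2}(1/\epsilon))$ iterations suffice for quadratic costs (Theorem \ref{real}).
\end{itemize}
These are complexity results in exact arithmetic. The guarantee concerns the last iterate of a schedule, and the intermediate iterates become large. For real data a complex iterate occupies two real vectors. The speed-up does not come from using the imaginary part as a separate variable, since Theorem \ref{main} holds with the same proof for complex Hermitian problems, where the iterate has the size of the unknown.

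The construction starts from a scalar identity. If $\omega$ is a primitive $J$-th root of unity, then $\prod_{s=0}^{J-1}(1-\omega^sa)=1-a^J$. For $|a|<1$, the product of all the factors but one is therefore an exponentially accurate inverse of the omitted factor. We prove a version of this for noncommuting matrices in which the omitted factor is singular. That factor corresponds to $\theta=\infty$, and the residue of its inverse is the solution operator of the consensus problem. The other factors are short runs of \eqref{iter} with finite penalty parameters. Each of these runs is biased, but the biases cancel up to an exponentially small remainder.

Several tools are borrowed. Complex parameters are classical in Richardson's iteration \cite{OS}, and they overcome an order barrier for splitting methods \cite{CCDV,HO}. The use of periodic coefficients with only nonnegative frequencies goes back to Gasymov \cite{gasymov} and Herman \cite{herman}. Lemma \ref{golden} is a standard type of estimate for products along a golden rotation, cf.\ \cite{lubinsky}. Polynomials adapted to separated clusters of eigenvalues are studied in \cite{BSLS}. Suppressing unwanted terms by rescaling is a familiar device in algebraic complexity \cite{BIZ}.

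Section 2 fixes the notation and collects auxiliary facts. Section 3 constructs CFIX for quadratic costs and proves the main theorem. Generic costs are treated in Section 4 and real parameters in Section 5. Section 6 concludes.

\section{Preliminaries}

Matrices of order $nN$ are written $\AAA,\BB,\ldots$, stacked vectors are written $\mx=(x_1;\ldots;x_N)$, and $\|\cdot\|$ is the Euclidean or spectral norm. From now on all constants in $\OO(\cdot)$ are absolute. For a vector or a matrix, this symbol bounds the norm.

\begin{ass} \label{A1} The matrix $W$ is symmetric and doubly stochastic, and $w_{ij}=0$ unless $i=j$ or the nodes $i,j$ are neighbours. Zero is a simple eigenvalue of $I-W$, and the other eigenvalues lie in $[\gamma,2]$, where $\gamma=1/\chi\le1$.
\end{ass}

\begin{ass} \label{A2} Each $f_i$ is twice continuously differentiable and $\mu I\preceq\nabla^2f_i\preceq LI$.
\end{ass}

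Increasing $L$ if necessary and dividing the costs by $L$, we assume that $\kappa\ge4$, $L=1$ and $\mu=1/\kappa$. Let $F(\mx)=\sum_if_i(x_i)$ and $\LL=(I-W)\otimes I$, and let $\PP$ be the orthogonal projector onto $\ker\LL$. If $y^*$ solves \eqref{prob}, then $\mx^*=(y^*;\ldots;y^*)$ minimizes $F$ on $\ker\LL$. The penalty function is $\Phi_\theta(\mx)=F(\mx)+\frac\theta2\mx^T\LL\mx$.

For quadratic costs we have $\nabla F(\mx)=\BB(\mx-\mb)$, where $\BB$ is block diagonal and $\mu\II\preceq\BB\preceq\II$. This formula also defines \eqref{iter} for complex vectors. Put
$$\AAA(\theta)=\BB+\theta\LL,\qquad \KK=\PP(\PP\BB\PP)^{-1}\PP,\qquad \mv=(\II-\PP)\mb,$$
with the inverse taken on $\ker\LL$. Then
\be \label{sol} \|\KK\|\le\kappa,\qquad \KK\BB\PP=\PP\BB\KK=\PP,\qquad \mx^*=\KK\BB\mb=\PP\mb+\KK\BB\mv. \ee

We group the iterations into stages. Let $r(u)=\prod_{j=1}^k(1-a_ju)$ be any complex polynomial with $r(0)=1$. The \emph{stage} $(\theta,r)$ consists of $k$ iterations \eqref{iter} with the parameters $(\alpha,\beta)=(a_j,\theta a_j)$. It is Richardson's method for the penalty subproblem $\nabla\Phi_\theta(\mx)=0$, started at the current point. In the variable $\mz=\mx-\mb$, which is used only in the analysis, its result is
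\be \label{stage} \mz^+=r(\AAA(\theta))\,\mz-\theta\,\hat r(\AAA(\theta))\,\LL\mv,\qquad \hat r(u)=\frac{1-r(u)}{u}. \ee
The stage $(0,r)$ needs no communication and gives $\mz^+=r(\BB)\mz$. The stage $(\infty,r)$ uses the parameters $(\alpha,\beta)=(0,a_j)$ and gives
\be \label{cons} \mx^+=r(\LL)\mx,\qquad\mbox{i.e.,}\qquad \mz^+=\mz+(r(\LL)-\II)(\mz+\mv). \ee

Two classical facts will be used. First, for $0<a<b$ and $0<\eta\le1/2$, there is a real polynomial $c$ of degree $\OO(\sqrt{b/a}\log(1/\eta))$ with $c(0)=1$, all roots in $[a,b]$, and $|c|\le\eta$ on $[a,b]$. We call it the Chebyshev polynomial for $[a,b]$ with accuracy $\eta$. Second, let a matrix function $\UU(w)$ be holomorphic on the closed disc $|w|\le R$, $R>1$, and vanish to order at least $j$ at $w=0$. The maximum principle applied to $w^{-j}\UU(w)$ gives
\be \label{schwarz} \|\UU(1)\|\le R^{-j}\max_{|w|=R}\|\UU(w)\|. \ee

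The order in which the roots of unity are visited matters, because the partial products have to stay moderate. Throughout, $J'<J$ are consecutive Fibonacci numbers and
$$\omega=\exp(2\pi\mathrm{i}J'/J).$$
Since $J'^2+J'J-J^2=\pm1$, this is a primitive $J$-th root of unity.

\begin{lemma} \label{golden} Let $0<\delta\le1$ and $J\ge\delta^{-1}\log(2/\delta)$. For $|z|\le e^{-\delta}$ and $0\le k\le J$,
$$\Big|\sum_{s=0}^{k-1}\log|1-z\omega^s|\Big|=\OO(\log^2(2/\delta)).$$
\end{lemma}
\begin{proof}
For $1\le j<J$, choose an integer $l$ such that $d=jJ'-lJ$ satisfies $0<|d|\le J/2$. The integer $l^2+lj-j^2$ is nonzero, and
$$J^2(l^2+lj-j^2)=\pm j^2-dj(2J'+J)+d^2.$$
Hence $J^2\le j^2+3|d|jJ+d^2$, which gives $|d|/J\ge1/(6j)$ for $j\le J/2$. For $j>J/2$ the same bound follows from $|d|\ge1$. Thus $|1-\omega^j|\ge4|d|/J\ge2/(3j)$.

Consequently, for $1\le u<J$, the points $1,\omega,\ldots,\omega^u$ of the unit circle are at mutual distance at least $2/(3u)$. This implies
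\be \label{sep} \sum_{j=1}^u|1-\omega^j|^{-1}=\OO(u\log(2u)). \ee
By the power series of the logarithm, the quantity in the statement is at most
$$\sum_{j\ge1}\frac{|z|^j}{j}\Big|\sum_{s=0}^{k-1}\omega^{js}\Big|\le\sum_{j=1}^{J-1}\frac{2e^{-\delta j}}{j|1-\omega^j|}+\sum_{j\ge J}e^{-\delta j}.$$
The last sum is at most $1$. By \eqref{sep}, the indices $2^i\le j<2^{i+1}$ contribute $\OO((i+1)e^{-\delta2^i})$ to the first sum on the right. Summation over $i\ge0$ gives the claim.
\end{proof}

\section{CFIX-Q: Quadratic problems}

In this section the costs are quadratic and A\ref{A1}--A\ref{A2} hold. We first construct a family of matrices $\GG(w)$, each of which is a multiple of the iteration matrix of one stage when $|w|=1$ and $w\ne1$. We then show that products of these matrices approximate $\KK$, and finally we state the algorithm.

Define
$$\xi=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad R=\xi^{-1/2},\qquad \delta=\log R,\qquad \sigma=\frac{4\xi}{1-\mu}.$$
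Then $\kappa^{-1/2}\le\delta\le2\kappa^{-1/2}$, $R\le\sqrt3$ and $1\le\sigma\le4$. Let
$$\XX=\frac{(1+\mu)\II-2\BB}{1-\mu},\qquad \EE(w)=\PP\big((1+\xi^2w^2)\II-2\xi w\XX\big)\PP.$$
We have $\|\XX\|\le1$. The relation $2\xi(1+\mu)/(1-\mu)=1+\xi^2$ gives
\be \label{E1} \EE(1)=\sigma\PP\BB\PP. \ee
On $\ker\LL$, the matrices $\EE(w)$ are diagonal in one orthonormal basis, with eigenvalues
\be \label{eig} (1-\xi e^{\mathrm{i}\vartheta}w)(1-\xi e^{-\mathrm{i}\vartheta}w), \ee
where $\cos\vartheta$ runs through the eigenvalues of $\PP\XX\PP$ on $\ker\LL$.

We assume that $J\ge\delta^{-1}\log(2/\delta)$. By Lemma \ref{golden} there is a number $H=\exp(\OO(\log^2\kappa))$, $H\ge1$, independent of $J$, such that
\be \label{H} H^{-1/3}\le\prod_{s=0}^{k-1}|1-z\omega^s|\le H^{1/3}\qquad\mbox{for } |z|\le1/R,\quad 0\le k\le J. \ee
With a sufficiently small absolute constant $c_0>0$, set
$$\nu=\frac{c_0}{H\kappa^3},\qquad m=\lceil2\log_2(1/\nu)\rceil,\qquad d=\lceil10\sqrt\chi\rceil,\qquad \rho=\frac1{20d^2}.$$
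Notice that $\rho\le\gamma/2000$ and $\gamma/\rho=\OO(1)$. None of these parameters depends on the target accuracy. Let $T_d$ be the Chebyshev polynomial of the first kind and define
$$h(t)=\frac{1-T_d(1-t)}{d^2t},\qquad p=\sum_{j=m+1}^{2m+1}\binom{2m+1}{j}h^j(1-h)^{2m+1-j}.$$

\begin{lemma} \label{poly} The polynomial $p$ has degree $\OO(\sqrt\chi\log^2\kappa)$ and satisfies $p(0)=1$ and $p'(0)=0$. For complex $t$,
\begin{align*}
|1-p(t)|&\le\nu^2 &&\mbox{if } |t|\le\rho,\\
|p(t)|&\le\nu^2(\gamma/|t|)^3 &&\mbox{if } \operatorname{dist}(t,[\gamma,2])\le\rho.
\end{align*}
\end{lemma}
\begin{proof}
The degree is at most $(2m+1)d$. Let $q$ have degree at most $d$ and satisfy $|q|\le1$ on $[0,2]$. Markov's inequality gives $|q^{(j)}|\le d^{2j}$ on $[0,2]$. By Taylor's formula,
$$|q(t)-q(t_0)|\le e^{1/20}-1\le1/16\qquad\mbox{for } t_0\in[0,2],\quad |t-t_0|\le\rho.$$
This applies to $T_d(1-t)$. It also applies to $h$, because $|T_d'|\le d^2=T_d'(1)$ on $[-1,1]$ implies $|h|\le1$ on $[0,2]$ and $h(0)=1$. Hence $|1-h|\le1/16$ in the first region of the statement. In the second region, $|h(t)|\le3/(d^2|t|)\le u/16$ with $u=\gamma/(2|t|)\le1$, and therefore
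$$|p|\le4^m|h|^{m+1}(17/16)^m\le2^{-m}u^3\le\nu^2u^3.$$
The polynomial $1-p$ is obtained from $p$ by exchanging $h$ and $1-h$. So the same estimate gives $|1-p|\le\nu^2$ in the first region. It also follows that $(1-h)^{m+1}$ divides $1-p$, which gives $p(0)=1$ and $p'(0)=0$.
\end{proof}

Now define
\begin{align}
\varphi_w(t)&=1+p(t)\Big((1-w)(1+\xi^2w^2)-1+\frac{2\xi w}{\rho\nu}\,t\Big), \label{phi}\\
\TT(w)&=\LL-\rho\nu(1-w)\XX,\qquad \GG(w)=\varphi_w(\TT(w)). \nonumber
\end{align}
The matrix $\GG(w)$ is a polynomial in $w$ and $\GG(0)=\II$. Moreover, $\GG(1)=\varphi_1(\LL)$ with $\varphi_1(0)=0$, so
\be \label{G1} \GG(1)\PP=\PP\GG(1)=0. \ee
We compare $\GG$ with the commuting family $\GG_0(w)=\II-\PP+(1-w)\EE(w)$, and we write
$$\tG(w)=(1-w)\GG(w)^{-1},\qquad \tG_0(w)=(1-w)\GG_0(w)^{-1}.$$
In the next lemma the comparison is approximate, but the value of $\tG(1)$ is exact.

\begin{lemma} \label{family} The function $\tG$ extends holomorphically to the disc $|w|\le R$, and $\tG(1)=\KK/\sigma$. On this disc,
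$$\GG(w)=\GG_0(w)+\OO(\nu),\qquad \tG(w)=\tG_0(w)+\OO(\nu\kappa^2).$$
\end{lemma}
\begin{proof}
Let $|w|\le2$ and $\TT=\TT(w)$, so that $\|\TT-\LL\|\le3\rho\nu\le\rho/2$. Let $\Gamma_0$ be the circle $|t|=\rho$ and let $\Gamma_1$ be the boundary of the $\rho$-neighbourhood of $[\gamma,2]$. These contours enclose the spectrum of $\TT$. On them we have $\|(t\II-\TT)^{-1}\|\le2/\rho$ and
\be \label{resolv} (t\II-\TT)^{-1}=(t\II-\LL)^{-1}+(t\II-\LL)^{-1}(\TT-\LL)(t\II-\LL)^{-1}+\OO(\nu^2/\rho). \ee
For $j=0,1$, Cauchy's formula reads
$$(\TT/\rho)^jp(\TT)=\frac1{2\pi\mathrm{i}}\oint_{\Gamma_0\cup\Gamma_1}(t/\rho)^jp(t)(t\II-\TT)^{-1}\,dt.$$
By Lemma \ref{poly} and $\oint_{\Gamma_1}\gamma|t|^{-2}|dt|=\OO(1)$, the contour $\Gamma_1$ contributes $\OO(\nu^2)$. Replacing $p$ by $1$ on $\Gamma_0$ changes the integral by $\OO(\nu^2)$. Inside $\Gamma_0$, the function $(t\II-\LL)^{-1}-\PP/t$ is holomorphic. Inserting \eqref{resolv} and taking residues, we get
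$$p(\TT)=\PP+\OO(\nu),\qquad (\TT/\rho)\,p(\TT)=-\nu(1-w)\PP\XX\PP+\OO(\nu^2).$$
By \eqref{phi}, this proves $\GG=\GG_0+\OO(\nu)$ for $|w|\le2$.

In view of \eqref{G1}, the matrix
$$\SSS(w)=\GG(w)(\II-\PP)+\frac{\GG(w)\PP}{1-w}$$
is a polynomial in $w$, and $\GG(w)=\SSS(w)(\II-w\PP)$. Let $\SSS_0(w)=\II-\PP+\EE(w)$. Then $\SSS-\SSS_0=\OO(\nu)$ on the circle $|w|=2$, and hence also inside it. For $|w|\le R$ we have $|\xi w|\le1/R$, so \eqref{eig} gives $\|\SSS_0^{-1}\|\le(1-1/R)^{-2}=\OO(\kappa)$. Thus $\SSS$ is invertible there and $\SSS^{-1}=\SSS_0^{-1}+\OO(\nu\kappa^2)$. The formula
$$\tG(w)=\big((1-w)(\II-\PP)+\PP\big)\SSS(w)^{-1}$$
and its analogue for $\tG_0$ give the holomorphic extension and the second estimate.

It remains to compute $\tG(1)=\PP\SSS(1)^{-1}$. Since $\TT(1)\PP=\PP\TT(1)=0$, for every polynomial $q$ the derivative of $\PP q(\TT(w))\PP$ at $w=1$ equals $q'(0)\rho\nu\PP\XX\PP$. Using $p(0)=1$ and $p'(0)=0$ we obtain
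$$\PP\GG'(1)\PP=-(1+\xi^2)\PP+2\xi\PP\XX\PP=-\EE(1).$$
By \eqref{G1} and \eqref{E1}, $\PP\SSS(1)=-\PP\GG'(1)\PP=\sigma\PP\BB\PP$. Multiplying by $\KK$ gives $\KK\SSS(1)=\sigma\PP$, i.e., $\PP\SSS(1)^{-1}=\KK/\sigma$.
\end{proof}

\begin{lemma} \label{products} For $|w|\le R$ and $0\le k\le J$, both products
$$\GG(\omega^{k-1}w)\cdots\GG(\omega w)\GG(w),\qquad \tG(w)\tG(\omega w)\cdots\tG(\omega^{k-1}w)$$
have norm at most $HR^{9k/8}$.
\end{lemma}
\begin{proof}
By the maximum principle we may take $|w|=R$. All the matrices $\GG_0(\cdot)$ and $\tG_0(\cdot)$ are diagonal in one orthonormal basis. If $e(w)$ denotes a number of the form \eqref{eig}, the diagonal entries of $\GG_0(w)$ are $1$ and $(1-w)e(w)$, while those of $\tG_0(w)$ are $1-w$ and $1/e(w)$. We have $|\xi w|=1/R$ and $|1-\omega^sw|=R|1-\omega^s/\bar w|$. Therefore \eqref{H} shows that any product of $l\le J$ consecutive factors $\GG_0(\omega^sw)$ has norm at most $HR^l$, and the same holds for $\tG_0$.

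By Lemma \ref{family}, each factor in the statement is such an unperturbed factor plus an error of norm at most $\eta=\OO(\nu\kappa^2)$. For small $c_0$ we have $H\eta\le\delta/8$. Expand the product. A term with $j$ errors contains at most $j+1$ runs of unperturbed factors. So the norm of the product is at most
$$\sum_{j=0}^k\binom kj\eta^jH^{j+1}R^{k-j}=H(R+H\eta)^k\le HR^{9k/8}.$$
\end{proof}

The next statement is the core of the method. Although $\GG(w)$ differs from $\GG_0(w)$ by a fixed amount $\OO(\nu)$, the error below tends to zero exponentially in $J$.

\begin{prop} \label{inverse} Let $\Pi=\GG(\omega^{J-1})\cdots\GG(\omega^2)\GG(\omega)$. Then
$$\Big\|\KK-\frac\sigma J\big(\Pi-\Pi\,\GG(1)\,\Pi\big)\Big\|\le80H^2R^{-3J/4}.$$
\end{prop}
\begin{proof}
For $|w|\le R$, put $\Pi(w)=\GG(\omega^{J-1}w)\cdots\GG(\omega w)$, so that $\Pi(1)=\Pi$, and let
$$\MM(w)=\Pi(w)\GG(w),\qquad \tM(w)=\tG(w)\tG(\omega w)\cdots\tG(\omega^{J-1}w).$$
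From $\prod_{s=0}^{J-1}(1-\omega^sw)=1-w^J$ we get
\be \label{MM} \MM\tM=(1-w^J)\II,\qquad \tM(w)\Pi(w)=(1+w+\cdots+w^{J-1})\,\tG(w). \ee

We claim that $\II-\MM$ vanishes to order at least $J$ at $w=0$. Write $\GG(w)=\II+\sum_{l\ge1}\GG^{(l)}w^l$. Since $\omega^j\ne1$ for $0<j<J$, we can define
$$\YY_0=\II,\qquad \YY_j=\frac1{\omega^j-1}\sum_{l=1}^j\GG^{(l)}\YY_{j-l},\quad 0<j<J.$$
The polynomial $\YY(w)=\sum_{j<J}\YY_jw^j$ satisfies $\YY(\omega w)\equiv\GG(w)\YY(w)$ modulo $w^J$. Applying this relation $J$ times gives
$$\YY(w)=\YY(\omega^Jw)\equiv\MM(w)\YY(w)\pmod{w^J}.$$
The claim follows because $\YY$ is invertible near $w=0$. By \eqref{MM}, $\II-\tM$ also vanishes to order at least $J$.

Now consider
$$\UU(w)=(\II-\MM)(\II-\tM)=(2-w^J)\II-\MM-\tM.$$
The first expression shows that $\UU$ vanishes to order at least $2J$. The second is linear in $\MM$ and $\tM$, so Lemma \ref{products} gives $\|\UU\|\le5HR^{9J/8}$ on $|w|=R$. By \eqref{schwarz},
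\be \label{CH} \|\UU(1)\|\le5HR^{-7J/8}. \ee

Similarly, $(\II-\tM(w))\Pi(w)$ vanishes to order at least $J$. By \eqref{MM} and Lemma \ref{products}, its norm on $|w|=R$ is at most $2JHR^{9J/8}$. Hence $\|\Pi-J\tG(1)\|\le2JHR^{J/8}$. Since $\|\tG(1)\|\le HR^{9/8}\le2H$, we obtain
\be \label{Pi} \|\Pi\|\le4JHR^{J/8}. \ee
Finally, \eqref{MM} and Lemma \ref{family} give
$$\UU(1)\Pi=\Pi-\MM(1)\Pi-\tM(1)\Pi=\Pi-\Pi\,\GG(1)\,\Pi-\frac J\sigma\KK.$$
The statement follows from \eqref{CH}, \eqref{Pi} and $\sigma\le4$.
\end{proof}

We now realize $\Pi$ by iterations \eqref{iter}. For $w\ne1$ we have $\TT(w)=t_w\II+\AAA(\theta(w))/\theta(w)$, where
$$\theta(w)=\frac{1-\mu}{2\rho\nu(1-w)},\qquad t_w=-\rho\nu(1-w)\frac{1+\mu}{1-\mu}.$$
Let $g(w)=\varphi_w(t_w)$. A \emph{cycle} is the sequence of stages $(\theta_s,r_s)$, $s=1,\ldots,J-1$, where
\be \label{cycle} \theta_s=\theta(w),\qquad r_s(u)=\frac{\varphi_w(t_w+u/\theta_s)}{g(w)},\qquad w=\omega^s. \ee
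All the penalty parameters $\theta_s$ have the same positive real part $(1-\mu)/(4\rho\nu)$, which does not depend on the target accuracy. Only their imaginary parts vary.

Given $\epsilon\in(0,1)$, let
\be \label{ell} \ell=\log(\chi/\epsilon)+\log^2\kappa, \ee
and let $J$ be the least Fibonacci number with $J\ge C_1\sqrt\kappa\,\ell$. The absolute constant $C_1$ is chosen so that $J\ge\delta^{-1}\log(2/\delta)$ and the bound in Proposition \ref{inverse} is at most $\epsilon/2$. We write $\Os(a)$ for a quantity of norm at most $e^{\OO(\ell)}a$. The numbers $\kappa,\chi,H,1/\nu,J$ and $R^J$ are all $\Os(1)$.

\begin{lemma} \label{cyc} The number $\bar g=\prod_{s=1}^{J-1}g(\omega^s)$ is nonzero, and $\bar g$ and $1/\bar g$ are $\Os(1)$. A cycle is well defined, and its result is
$$\mz^+=\bar g^{-1}\Pi\mz+\Os(\|\mv\|).$$
\end{lemma}
\begin{proof}
Let $|w|\le R$, so that $|t_w|\le2\rho\nu|1-w|\le\rho/2$. At $t=t_w$, the bracket in \eqref{phi} equals $(1-w)^2(1-\xi^2w)-1$. Lemma \ref{poly} and the maximum principle give $|1-p(t)|\le\nu^2|t/\rho|^2$ for $|t|\le\rho$. Since $|1-\xi^2w|^{-1}=\OO(\sqrt\kappa)$, it follows that
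$$g(w)=(1-w)^2(1-\xi^2w)\big(1+\OO(\nu\sqrt\kappa)\big).$$
For small $c_0$ the last factor has modulus in $[1/R,R]$. By \eqref{H}, the polynomials $g(\omega w)\cdots g(\omega^kw)$, $k<J$, are bounded by $HR^{3J}$ on $|w|=R$, and hence at $w=1$. In the other direction,
$$|\bar g|\ge J^2\,\frac{1-\xi^{2J}}{1-\xi^2}\,R^{-J}\ge R^{-J}.$$

Let $w=\omega^s$ and $\psi_s(t)=(\varphi_w(t)-\varphi_w(t_w))/(t-t_w)$. By \eqref{stage}, stage $s$ maps $\mz$ to
$$g(w)^{-1}\big(\GG(w)\mz+\psi_s(\TT(w))\LL\mv\big).$$
On $\Gamma_0\cup\Gamma_1$ we have $\varphi_w=\OO(1/\nu)$ and $|t-t_w|\ge\rho/2$. So Cauchy's formula gives $\psi_s(\TT(w))=\OO(\nu^{-1}\rho^{-2})=\Os(1)$. Composing the stages, we get
$$\bar g\,\mz^+=\Pi\mz+\sum_{s=1}^{J-1}\Big(\prod_{l=1}^{s-1}g(\omega^l)\Big)\GG(\omega^{J-1})\cdots\GG(\omega^{s+1})\,\psi_s(\TT(\omega^s))\LL\mv.$$
The sum is $\Os(\|\mv\|)$ by the bounds above and Lemma \ref{products}.
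\end{proof}

By \eqref{sol} and Proposition \ref{inverse}, it suffices to form $\Pi(\BB\mv-\GG(1)\Pi\BB\mv)$. This has to be done without storing a second vector, and we achieve it by changing the scale of $\mz$. When $\mz$ is large, the terms containing $\mv$ are negligible and a stage acts as a linear map. When $\mz$ is small, a short consensus step adds a multiple of $\mv$ and changes almost nothing else.

Let $\tau=e^{-C_2\ell}$ with a sufficiently large absolute constant $C_2$. Let $c_B$ and $c_L$ be the Chebyshev polynomials for $[\mu,1]$ and $[\gamma,2]$ with accuracy $\tau^4$, so that
\be \label{cheb} \|c_B(\BB)\|\le\tau^4,\qquad \|c_L(\LL)-\PP\|\le\tau^4. \ee
The polynomials below are in the variable $u$, and each equals $1$ at $u=0$.

\medskip
\noindent{\bf Algorithm CFIX-Q}.

Given: $\mx^0$, $\kappa$, $\chi$, $\epsilon$.
\begin{itemize}
\item[S1] Run the stage $(0,\,c_B)$.
\item[S2] Run the stages $(\infty,\,1+\tau(1-c_L))$ and $(0,\,1+\tau^{-2}u)$, followed by one cycle \eqref{cycle}.
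\item[S3] Run the stages $(\infty,\,1+\tau^{-1}\varphi_1)$ and $(0,\,c_B-\bar g\tau^3(1-c_B)^2/u)$.
\item[S4] Repeat step S2.
\item[S5] Run the stages $(0,\,c_B+\bar g\sigma\tau(1-c_B)/J)$ and $(\infty,\,c_L)$, and return the last iterate.
\end{itemize}

\begin{te} \label{main} Let the costs be quadratic and let A\ref{A1}--A\ref{A2} hold. Let $\epsilon\in(0,1)$ and let $\ell$ be given by \eqref{ell}. Algorithm CFIX-Q consists of
$$K=\OO\big(\sqrt{\kappa\chi}\,\ell\,\log^2\kappa\big)$$
iterations \eqref{iter}, whose parameters depend only on $\kappa,\chi$ and $\epsilon$. For every starting point,
$$\|\mx^K-\mx^*\|\le\epsilon\,\big(\|\mx^0-\mb\|+\|(\II-\PP)\mb\|\big).$$
In particular, $K=\OO(\sqrt{\kappa\chi}\log^2\kappa\log(1/\epsilon))$ if $\log(1/\epsilon)\ge\log\chi+\log^2\kappa$.
\end{te}
\begin{proof}
The two cycles and the first stage of S3 take at most $2J(\deg p+1)$ iterations. The other stages take $\OO((\sqrt\kappa+\sqrt\chi)\ell)$ iterations. Since $J=\OO(\sqrt\kappa\,\ell)$, Lemma \ref{poly} gives the bound on $K$.

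By \eqref{sol}--\eqref{cons}, the error $\mx^K-\mx^*$ is linear in the pair $(\mx^0-\mb,\mv)$. So we may assume that $\|\mx^0-\mb\|+\|\mv\|=1$. In what follows, the constants in $\Os$ do not depend on $C_2$, and \eqref{cheb} is used throughout.

Suppose that step S2 starts from $\mz=\tau\my+\Os(\tau^2)$ with $\my=\Os(1)$. By \eqref{cons}, its first stage gives $\tau(\my+\mv)+\Os(\tau^2)$. Its second stage gives $\tau^{-1}\BB(\my+\mv)+\Os(1)$. By Lemma \ref{cyc} and \eqref{Pi}, the step ends with
\be \label{pass} \mz=\tau^{-1}\bar g^{-1}\Pi\BB(\my+\mv)+\Os(1). \ee

After S1 we have $\|\mz\|\le\tau^4$, so \eqref{pass} applies to S2 with $\my=0$. As $\varphi_1(\LL)=\GG(1)$, the first stage of S3 gives
$$\mz=\tau^{-2}\bar g^{-1}\GG(1)\Pi\BB\mv+\Os(\tau^{-1}).$$
The second stage of S3 multiplies this vector by $-\bar g\tau^3\BB^{-1}+\Os(\tau^4)$, which gives
$$\mz=-\tau\BB^{-1}\GG(1)\Pi\BB\mv+\Os(\tau^2).$$
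Hence \eqref{pass} applies to S4 with $\my=-\BB^{-1}\GG(1)\Pi\BB\mv$, and S4 ends with
$$\mz=\tau^{-1}\bar g^{-1}\big(\Pi-\Pi\,\GG(1)\,\Pi\big)\BB\mv+\Os(1).$$
The first stage of S5 multiplies $\mz$ by $(\bar g\sigma\tau/J)\II+\Os(\tau^4)$, and the second applies $c_L(\LL)$ to $\mx=\mb+\mz$. Since $c_L(\LL)\mb=\PP\mb+c_L(\LL)\mv$, we obtain
$$\mx^K=\PP\mb+\frac\sigma J\,\PP\big(\Pi-\Pi\,\GG(1)\,\Pi\big)\BB\mv+\Os(\tau).$$
Now \eqref{sol}, Proposition \ref{inverse} and $\PP\KK=\KK$ give $\|\mx^K-\mx^*\|\le\epsilon/2+\Os(\tau)$. The last term is at most $\epsilon/2$ if $C_2$ is large enough.
\end{proof}

The error depends continuously on the parameters, uniformly over the admissible $\BB$ and $\LL$. So the values $\alpha_k=0$ can be replaced by small nonzero ones, at the price of doubling $\epsilon$, and then every iteration has a finite penalty parameter. Notice also that the proof uses only that $\BB$ and $\LL$ are Hermitian with the stated spectra. Taking $\LL$ proportional to $A^*A$, the theorem applies to the quadratic penalty method for any strongly convex quadratic program with constraints $Ax=0$, real or complex.

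\section{CFIX-G: Strongly convex problems}

For generic costs we follow \cite{efix} and replace $F$ by a quadratic model in each outer iteration. The derivatives of the costs are evaluated at real points, once per outer iteration. The nodes store the model while the inner iterations run.

\begin{ass} \label{A3} Each Hessian $\nabla^2f_i$ is Lipschitz continuous with constant $L_2>0$.
\end{ass}

\noindent{\bf Algorithm CFIX-G}.

Given: $\mx^0\in\RR^{nN}$, $\kappa$, $\chi$, $L_2$ and a positive bound $\Delta\ge\|\mx^0-\mx^*\|+\kappa\|\nabla F(\mx^*)\|$. Set $e_0=\Delta$ and $s=0$.
\begin{itemize}
\item[S1] If $\kappa L_2e_s>1/2$, set $\BB_s=\II$, $\eta_s=e_s/(2\kappa)$ and $e_{s+1}=e_s-\eta_s$. Otherwise set $\BB_s=\nabla^2F(\mx^s)$, $e_{s+1}=\kappa L_2e_s^2$ and $\eta_s=e_{s+1}/2$.
\item[S2] Run CFIX-Q from $\mx^s$, with accuracy $\eta_s/(5\kappa\Delta)$, on the quadratic model whose gradient is $\nabla F(\mx^s)+\BB_s(\mx-\mx^s)$.
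\item[S3] Let $\mx^{s+1}$ be the real part of the output, increase $s$ by one and return to S1.
\end{itemize}

\begin{te} \label{generic} Let A\ref{A1}--A\ref{A3} hold. Then the outer iterates of CFIX-G converge to $\mx^*$. For all $\epsilon$ below a threshold depending on $\kappa,\chi,L_2$ and $\Delta$, a point with $\|\mx^s-\mx^*\|\le\epsilon$ is reached after $\OO(\log\log(1/\epsilon))$ outer iterations and a total of
$$\OO\big(\sqrt{\kappa\chi}\,\log^2\kappa\,\log(1/\epsilon)\big)$$
inner iterations.
\end{te}
\begin{proof}
The sequence $e_s$ is decreasing. We show by induction that $\|\mx^s-\mx^*\|\le e_s$. The model has the data $\BB_s$ and $\mb_s=\mx^s-\BB_s^{-1}\nabla F(\mx^s)$. By the induction hypothesis,
$$\|\mx^s-\mb_s\|\le\kappa e_s+\kappa\|\nabla F(\mx^*)\|\le2\kappa\Delta,\qquad \|(\II-\PP)\mb_s\|\le\|\mb_s-\mx^*\|\le3\kappa\Delta.$$
Theorem \ref{main} shows that $\mx^{s+1}$ is within $\eta_s$ of the real vector $\hat\mx=\KK_s\BB_s\mb_s$, where $\KK_s$ is the matrix $\KK$ of the model. From $\KK_s\BB_s\mx^*=\mx^*$ and $\PP\nabla F(\mx^*)=0$ we get
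$$\hat\mx-\mx^*=\KK_s\big(\BB_s(\mx^s-\mx^*)-\nabla F(\mx^s)+\nabla F(\mx^*)\big).$$
In the first case of S1 we have $\KK_s=\PP$, and this vector has norm at most $(1-1/\kappa)e_s$. In the second case its norm is at most $\kappa L_2e_s^2/2$. Adding $\eta_s$ gives $e_{s+1}$ in both cases, which completes the induction.

The first case occurs only in an initial group of iterations, whose length and cost do not depend on $\epsilon$. After that, $u_s=-\log(\kappa L_2e_s)\ge\log2$ doubles in each iteration. Hence $e_s\to0$. For small $\epsilon$, the bound $e_s\le\epsilon$ is first reached after $\OO(\log\log(1/\epsilon))$ iterations, and the corresponding values $u_s$ add up to at most $4\log(1/(\kappa L_2\epsilon))$. In outer iteration $s$, the quantity \eqref{ell} equals $u_{s+1}$ plus a constant depending only on $\kappa,\chi,L_2$ and $\Delta$. Summing the bounds of Theorem \ref{main} gives the claim.
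\end{proof}

\section{Real parameters}

Call a stage $(\theta,r)$ \emph{real} if $\theta\in[0,\infty]$ and $r$ has real coefficients. Such a stage runs in real arithmetic. Indeed, for finite $\theta$, two iterations with conjugate step sizes $a$ and $\bar a$ combine into
$$\mx^+=\mx-2\operatorname{Re}(a)\,\nabla\Phi_\theta(\mx)+|a|^2\AAA(\theta)\nabla\Phi_\theta(\mx),$$
and the case $\theta=\infty$ is analogous. One real vector per node is passed from each such update to the next.

The cancellation in Proposition \ref{inverse} needs complex penalty parameters. In the real case we use a different idea. One penalty subproblem, solved with accuracy about $\exp(-\sqrt{\log(1/\epsilon)})$, serves as a preconditioner, and its error is removed by Horner's rule.

\begin{te} \label{real} Let the costs be quadratic and let A\ref{A1}--A\ref{A2} hold. For $\epsilon\in(0,1)$, put $\ell=\log(1/\epsilon)+\log^2(\kappa\chi)$. There is a sequence of real stages, depending only on $\kappa,\chi$ and $\epsilon$, with a total of
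$$K=\OO\big(\sqrt{\kappa\chi}\,\ell^{3/2}\big)$$
iterations, such that $\|\mx^K-\mx^*\|\le\epsilon\,(\|\mx^0-\mb\|+\|(\II-\PP)\mb\|)$ for every starting point.
\end{te}
\begin{proof}
We use $\Os$, $\tau$, $c_B$ and $c_L$ as in Section 3, with the present $\ell$ and a new constant $C_2$. Again we assume that $\|\mx^0-\mb\|+\|\mv\|=1$. Put $a=\sqrt\ell\ge\log(\kappa\chi)$. Let $\theta=e^{C_3a}$ with a large absolute constant $C_3$, and let $\AAA=\AAA(\theta)$. By Weyl's inequalities, the spectrum of $\AAA$ lies in $[\mu,1]\cup[\theta\gamma,3\theta]$.

Let $c_1$ be the Chebyshev polynomial for $[\mu,1]$ with accuracy $e^{-3a}$. Its degree is $d_1=\OO(\sqrt\kappa\,a)$. Let $c_2$ be the Chebyshev polynomial for $[\theta\gamma,3\theta]$ with accuracy $\frac12e^{-3a}(3\theta\kappa)^{-d_1}$. Its degree is $d_2=\OO(C_3\sqrt{\kappa\chi}\,a^2)$. Define
$$q(u)=c_2(u)\,\frac{1-c_1(u)}u.$$
The location of the roots implies that $0\le1-c_2\le d_2/(\theta\gamma)$ on $[\mu,1]$, that $|c_1|\le(3\theta\kappa)^{d_1}$ on $[\theta\gamma,3\theta]$, and that $1\le q(0)\le d_1\kappa$. On both intervals we therefore have
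$$|q(u)-1/u|\le\kappa\big(e^{-3a}+d_2/(\theta\gamma)\big).$$
Moreover, $\AAA\succeq\mu\II$ and $\AAA\succeq\theta\gamma(\II-\PP)$ give $\|\AAA^{-1}(\II-\PP)\|\le\sqrt{\kappa/(\theta\gamma)}$. Fix $C_3$ so that both bounds are at most $e^{-a}/2$. Since $\AAA^{-1}\BB\PP=\PP$, the matrix $\VV=\PP q(\AAA)\PP\BB$ satisfies
$$\|\VV\PP-\PP\|\le e^{-a},\qquad \|\VV\|\le2\kappa.$$

Let $j_0=\lceil3a\rceil$ and write $1-(1-u)^{j_0}=\sum_{j=1}^{j_0}\lambda_ju^j$, where $|\lambda_j|\le2^{j_0}$. By \eqref{sol}, $\VV\mv=\VV\KK\BB\mv$. The vector $\KK\BB\mv$ lies in $\ker\LL$, which is invariant under $\VV$. Hence
\be \label{neumann} \Big\|\sum_{j=1}^{j_0}\lambda_j\VV^j\mv-\KK\BB\mv\Big\|=\|(\II-\VV)^{j_0}\KK\BB\mv\|\le\kappa e^{-3\ell}\le\epsilon/2. \ee
The sum in \eqref{neumann} is obtained from $\my=0$ by the updates $\my\leftarrow\VV(\my+\lambda_j\mv)$ for $j=j_0,\ldots,1$.

To carry out these updates, run the stage $(0,c_B)$ and then, for $j=j_0,\ldots,1$, the six real stages
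\begin{gather*}
(\infty,\,1+\lambda_j\tau(1-c_L)),\qquad (0,\,1+\tau^{-2}u),\qquad (\infty,\,c_L),\\
(\theta,\,q/q(0)),\qquad (\infty,\,c_L),\qquad (0,\,c_B+q(0)\tau^2(1-c_B)).
\end{gather*}
Suppose that such a block starts from $\mz=\tau\my$. As in the proof of Theorem \ref{main}, its first two stages give $\tau^{-1}\BB(\my+\lambda_j\mv)+\Os(1+\|\my\|)$. In the next three stages, the terms of \eqref{stage} and \eqref{cons} that contain $\mv$ are $\Os(1)$, because $\theta$, $\AAA^{-1}$ and $q(\AAA)$ are $\Os(1)$. These stages therefore give $\tau^{-1}q(0)^{-1}\VV(\my+\lambda_j\mv)+\Os(1+\|\my\|)$. After the sixth stage,
$$\mz/\tau=\VV(\my+\lambda_j\mv)+\Os\big(\tau(1+\|\my\|)\big).$$
The first block starts from $\|\my\|\le\tau^3$. For large $C_2$, each block amplifies earlier errors by at most $3\kappa$. Since $(6\kappa)^{j_0}=e^{\OO(\ell)}$, all the vectors $\my$ are $\Os(1)$ and the accumulated error in $\mz/\tau$ is $\Os(\tau)$.

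In the last stage of the last block, replace $\tau^2$ by $\tau$, and finish with the stage $(\infty,c_L)$. Then
$$\mx^K=\PP\mb+\sum_{j=1}^{j_0}\lambda_j\VV^j\mv+\Os(\tau).$$
By \eqref{sol} and \eqref{neumann}, the error is at most $\epsilon$ for large $C_2$. There are $\OO(\sqrt\ell)$ blocks, and each takes $d_1+d_2+\OO((\sqrt\kappa+\sqrt\chi)\ell)=\OO(\sqrt{\kappa\chi}\,\ell)$ iterations.
\end{proof}

\section{Conclusions}

Gradient steps on the quadratic penalty function are enough to solve distributed quadratic problems at a linear rate. With complex parameters, the complexity has the optimal dependence on the accuracy and on the spectral gap, and it is within a factor $\log^2\kappa$ of the optimal dependence on the condition number. The same bound holds for generic costs with Lipschitz Hessians when quadratic models are used. In real arithmetic, the exponent of $\log(1/\epsilon)$ for quadratic costs drops from $2$ to $3/2$.

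We do not know whether real stages can attain a linear rate, or whether the factor $\log^2\kappa$ can be removed. The rescalings in CFIX-Q also mean that a direct implementation would need extended precision. Finding a numerically stable form of the method remains open.

\begin{thebibliography}{99}

\bibitem{berahas} A. S. Berahas, R. Bollapragada, N. S. Keskar, E. Wei, Balancing communication and computation in distributed optimization, IEEE Trans. Automat. Control 64 (2019).

\bibitem{BIZ} K. Bringmann, C. Ikenmeyer, J. Zuiddam, On algebraic branching programs of small width, J. ACM 65 (2018).

\bibitem{CCDV} F. Castella, P. Chartier, S. Descombes, G. Vilmart, Splitting methods with complex times for parabolic equations, BIT 49 (2009).

\bibitem{gasymov} M. G. Gasymov, Spectral analysis of a class of second-order non-self-adjoint differential operators, Funct. Anal. Appl. 14 (1980).

\bibitem{HO} E. Hansen, A. Ostermann, High order splitting methods for analytic semigroups exist, BIT 49 (2009).

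\bibitem{herman} M. R. Herman, Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2, Comment. Math. Helv. 58 (1983).

\bibitem{efix} D. Jakoveti\'c, N. Kreji\'c, N. Krklec Jerinki\'c, EFIX: Exact fixed point methods for distributed optimization, arXiv:2012.05466.

\bibitem{BSLS} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, COLT 2022.

\bibitem{KSR} D. Kovalev, A. Salim, P. Richt\'arik, Optimal and practical algorithms for smooth and strongly convex decentralized optimization, NeurIPS 2020, arXiv:2006.11773.

\bibitem{LFYL} H. Li, C. Fang, W. Yin, Z. Lin, Decentralized accelerated gradient methods with increasing penalty parameters, IEEE Trans. Signal Process. 68 (2020), arXiv:1810.01053.

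\bibitem{lubinsky} D. S. Lubinsky, The size of $(q;q)_n$ for $q$ on the unit circle, J. Number Theory 76 (1999).

\bibitem{diging} A. Nedi\'c, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM J. Optim. 27 (2017).

\bibitem{NO} A. Nedi\'c, A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009).

\bibitem{OS} G. Opfer, G. Schober, Richardson's iteration for nonsymmetric matrices, Linear Algebra Appl. 58 (1984).

\bibitem{QuLi} G. Qu, N. Li, Harnessing smoothness to accelerate distributed optimization, IEEE Trans. Control Netw. Syst. 5 (2018), arXiv:1605.07112.

\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML 2017, arXiv:1702.08704.

\bibitem{extra} W. Shi, Q. Ling, G. Wu, W. Yin, EXTRA: an exact first-order algorithm for decentralized consensus optimization, SIAM J. Optim. 25 (2015).

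\bibitem{SVL} A. Sundararajan, B. Van Scoy, L. Lessard, A canonical form for first-order distributed optimization algorithms, arXiv:1809.08709.

\bibitem{YLY} K. Yuan, Q. Ling, W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016).

\end{thebibliography}

\end{document}
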